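# Solution Paths of OSCAR on Nearly Orthogonal Designs: Universal Curves and Optimal ε-Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OSCAR is a sparse regression model which groups features through a pairwise ℓ∞ penalty. Solution path algorithms tune it by exploiting the regularity of its solutions in the regularization parameter. However, little is known about how much regularity remains when the features are numerous. In this paper, we study this question in the worst case, on an interval $[\eta_0,2\eta_0]$, with $\|y\|\le1$, a positive pairwise weight, and no limit on the number of features.

First, we prove that OSCAR is universal on nearly orthogonal data. For every fixed $\delta>0$ and every prescribed Lipschitz function, there are standardized data with $\|X^TX-I\|\le\delta$ on which a coefficient follows that function to relative accuracy ε, at an amplitude of order $1/\log(1/\varepsilon)$. If the function has a Hölder derivative, the amplitude does not depend on ε. The same holds for the $K$-fold cross validation curve, with constructed folds and up to an additive constant.

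Second, we show that the worst-case number of linear pieces needed for a duality gap of ε is $\Theta\big(\varepsilon^{-1/3}+\frac{\kappa-1}{\kappa+1}\varepsilon^{-1/2}\big)$, where κ bounds the condition number of $X^TX$. A bisection algorithm attains this bound, and no polynomial interpolation of fixed degree or reduced basis can improve its order.

## CCS CONCEPTS

• Computing methodologies → Machine learning; • Theory of computation → Convex optimization

## KEYWORDS

Solution path, OSCAR, cross validation, universality, duality gap

## 1 INTRODUCTION

In high-dimensional regression, related features should often be selected together. OSCAR [2] finds such groups from the data, by adding a pairwise ℓ∞ norm to the ℓ₁ norm. A batch algorithm [22] solves the model for one value of the regularization parameter, whereas model selection needs all the values in an interval.

Several solution path algorithms serve this purpose. Gu, Liu and Huang [11] proposed OscarGKPath, which moves along linear pieces with fixed feature groups and calls a batch algorithm when the duality gap exceeds ε. They used it to accelerate cross validation. Takahashi and Nomura [21] and Nomura [16] later gave exact path algorithms. Two questions lie behind these methods. Which curves can the path and its cross validation error be? And how many pieces does an ε-accurate path need?

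The existing theory gives partial answers. Exact paths of the LASSO [13] and of support vector machines [8] can have exponentially many pieces, but this does not determine the cost at accuracy ε. Approximate paths with $O(\varepsilon^{-1/2})$ pieces are available [9, 13, 15], as are certified bounds on validation errors [15, 18]. The rate $\varepsilon^{-1/2}$ is already attained by piecewise constant paths, and the matching lower bound in [9] counts points. It thus leaves open what is gained by following a direction. Concerning shape, Stephenson *et al.* [19] showed that a nearly flat spectrum and moderate noise make the leave-one-out curve of ridge regression quasiconvex. One might expect nearly orthogonal OSCAR problems to be similarly benign.

In this paper, we answer both questions in the worst case over the data and the dimension, on an interval $[\eta_0,2\eta_0]$ with $\|y\|\le1$.

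1. Every path is Lipschitz. Conversely, if the pairwise weight is positive, any Lipschitz curve can be traced on standardized designs arbitrarily close to orthogonal. For a fixed distance from orthogonality, the amplitude decreases only logarithmically with the accuracy (Theorem 3.2).
2. The same holds for $K$-fold cross validation curves, where the folds are part of the construction (Theorem 4.1).
3. The optimal number of pieces is $\Theta(\varepsilon^{-1/3}+\frac{\kappa-1}{\kappa+1}\varepsilon^{-1/2})$ (Theorems 5.2 and 5.4). The lower bound needs a positive pairwise weight. The upper bound also covers the LASSO, and improves on $\varepsilon^{-1/2}$ as $\kappa\to1$.

The first two results are in the spirit of the theorems that prescribe the convergence curve of GMRES [10] and the generalization curve of linear regression [5]. Large-dimension limits of sorted ℓ₁ penalties, which we also use, appear in [3, 12].

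**Notations.** $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm. The letters $c$ and $C$ denote positive absolute constants which may change between occurrences. The constants $c_K$ and $C_K$ may depend on the number of folds.

## 2 REVIEW OF OSCAR MODEL

We first recall OSCAR and its optimality conditions, and then introduce a version with a continuum of features.

### 2.1 OSCAR

Let $X\in\mathbb R^{l\times d}$ and $y\in\mathbb R^l$. As in [11], the two regularization parameters move along a fixed direction $(d_1,d_2)\ge0$:
$$F(\beta,\eta)=\tfrac12\|y-X\beta\|^2+\eta\,\Omega(\beta),\qquad \Omega(\beta)=d_1\|\beta\|_1+d_2\sum_{i<j}\max\{|\beta_i|,|\beta_j|\}. \tag{1}$$
Except in Remark 5.3, $H=X^TX$ is nonsingular. The minimizer $\beta(\eta)$ is then unique, continuous and piecewise linear [21].

**Definition 2.1.** A training set is *δ-orthogonal* if $y$ and the columns of $X$ are centered, the columns have unit norm, $\|y\|\le1$, and $\|H-I\|\le\delta$.

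Let $G(\beta,\eta)$ be the duality gap of [11, 22], whose dual point is the residual, scaled down if it is infeasible. By weak duality and strong convexity,
$$G(\beta,\eta)\ge F(\beta,\eta)-F(\beta(\eta),\eta)\ge\tfrac12\|X(\beta-\beta(\eta))\|^2. \tag{2}$$
If $X^T(y-X\beta)/\eta$ lies in the dual unit ball of Ω, no scaling occurs, and
$$G(\beta,\eta)=\eta\,\Omega(\beta)-\beta^TX^T(y-X\beta). \tag{3}$$

### 2.2 Optimality Conditions of OSCAR Model

The solution satisfies $g(\eta):=X^T(y-X\beta(\eta))/\eta\in\partial\Omega(\beta(\eta))$. A group is a maximal set of features with equal $|\beta_j|$. Outside finitely many values of η, the signs, the groups and their order are locally constant. At such an η, let $\Pi$ be the orthogonal projection onto the span of the signed indicators of the nonzero groups, and put
$$\xi=-\beta'(\eta),\qquad q=\beta+\eta\xi,\qquad v=\Pi g.$$

**Lemma 2.2.** *We have $v\in\partial\Omega(\beta)$ and $v-\xi=\Pi(H-I)\Pi\xi$. Moreover, $\langle Xq,y\rangle=\|Xq\|^2$ and $\eta\|X\xi\|\le\|y\|$.*

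*Proof.* The set $\partial\Omega(\beta)$ is the convex hull of those signed permutations of $(d_1+(j-1)d_2)_j$ which agree with the signs and order of β. They all have the same image under Π, and this image is their average. Thus $v$ is a subgradient and is locally constant.

Both β and ξ lie in the range of Π. Differentiating $\Pi X^T(y-X\beta)=\eta v$ gives $\Pi H\xi=v$, which is the second claim. It follows that $\Pi X^T(y-Xq)=0$, which gives the third. Finally, $\eta\|X\xi\|^2=\eta\langle v,\xi\rangle=\langle y-X\beta,X\xi\rangle$, and $\|y-X\beta\|\le\|y\|$ by comparison with $\beta=0$. □

For δ-orthogonal data with $\delta\le1/2$, we obtain
$$\Big\|\frac{d}{dt}\beta(t\eta_0)\Big\|\le\sqrt2\qquad(1\le t\le2). \tag{4}$$
If $\delta=0$, then $\xi=v$, so every $|\beta_j|$ is nonincreasing.

### 2.3 A Continuum of Features

For $\theta\in L^2[0,M]$, define
$$J(\theta)=\tfrac12\iint\max\{|\theta(u)|,|\theta(u')|\}\,du\,du'.$$
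We also use finite unions of intervals and spheres as index sets, since these are isomorphic to an interval as measure spaces. A *rank function* is a measure-preserving map $R$ from the index set to $[0,M]$.

**Lemma 2.3.** *Suppose that $|\theta|$ is a nondecreasing function of a rank function $R$. If $|e|\le R$ and $e\theta=R|\theta|$, then $e\in\partial J(\theta)$.*

*Proof.* For every $\vartheta$, integrating over the pairs with $R(u')<R(u)$ gives $J(\vartheta)\ge\int R|\vartheta|\ge\int e\vartheta$. Both inequalities are equalities at θ. □

A *continuum model* has variables $p=(x,\theta)\in\mathbb R^k\oplus L^2[0,M]$, where $k\ge0$, and objective
$$\mathcal L(p)+tJ(\theta),\qquad \mathcal L(p)=\tfrac12\langle p,(I+A)p\rangle-\langle\rho,p\rangle,\qquad 1\le t\le2. \tag{5}$$
Here $A$ is self-adjoint, has finite rank, and has zero diagonal on $\mathbb R^k$. When $\|A\|<1$, the minimizer $p_t$ is unique and continuous in $t$.

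**Lemma 2.4.** *Let $d_2>0$ and $\|A\|\le\delta/2\le1/4$. Let $E_m$ embed $\mathbb R^{k+m}$ isometrically, using $\mathbb R^k$ and the normalized indicators of $m$ equal cells of $[0,M]$. There is a centered training set with*
$$H=I+E_m^*AE_m-\operatorname{diag}(E_m^*AE_m),\qquad X^Ty=E_m^*\rho.$$
*Its columns have unit norm, $\|H-I\|\le\delta$, and $\|y\|\le2\|\rho\|$. With $\eta_0=(M/m)^{3/2}/d_2$, we have $E_m\beta(t\eta_0)\to p_t$ uniformly in $t$ as $m\to\infty$. Up to an additive constant, its loss differs from $\mathcal L\circ E_m$ by $o(1)$ uniformly on bounded sets.*

*Proof.* Take $X=OH^{1/2}$ and $y=OH^{-1/2}E_m^*\rho$, where $O$ is an isometry into the centered vectors of $\mathbb R^{k+m+1}$. The norm bounds follow.

The integral of a fixed integrable function over a cell tends to zero uniformly over the cells. Since $A$ has finite rank, the removed diagonal therefore tends to zero. This proves the claim about the loss.

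Write $E_m\beta=(x,\theta)$. Then $J(\theta)$ is $(M/m)^{3/2}$ times the sum of the pairwise maxima of the last $m$ coordinates and half their ℓ₁ norm. The ℓ₁ terms and the pairs involving $x$ have total size $O(m)\|\beta\|$. Hence $\eta_0\Omega(\beta)=J(\theta)+O(m^{-1/2})\|\beta\|$.

The discrete minimizers are bounded. The path $\{p_t\}$ is compact, so $E_mE_m^*p_t\to p_t$ uniformly. Comparing with $E_m^*p_t$ shows that $E_m\beta(t\eta_0)$ minimizes (5) up to a uniform $o(1)$. Strong convexity completes the proof. □

Multiplying $y$ and $\eta_0$ by a common factor multiplies the solution by that factor. We use this to arrange $\|y\|\le1$.

## 3 OUR NEW CONSTRUCTION OF SOLUTION PATHS

In this section, we prove that (4) is nearly the only restriction on a fixed number of coefficients, as soon as $\delta>0$.

**Definition 3.1.** Let $\mathcal K_0$ be the set of 1-Lipschitz functions from $[1,2]$ to $[-1,1]$. For $0<\alpha\le1$, let $\mathcal K_\alpha$ consist of the differentiable $\gamma\in\mathcal K_0$ with $|\gamma'(t)-\gamma'(t')|\le|t-t'|^\alpha$. Put $W_\alpha(\varepsilon)=\min\{1/\alpha,\log(2/\varepsilon)\}$, where $1/0=\infty$.

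**Theorem 3.2.** *Let $d_1\ge0$, $d_2>0$, $0<\delta,\varepsilon\le1/2$, $0\le\alpha\le1$, and $\gamma_1,\dots,\gamma_k\in\mathcal K_\alpha$. There are a δ-orthogonal training set, a number $\eta_0>0$, and an amplitude*
$$\sigma\ge\frac{c\,\delta^3}{\sqrt k\,W_\alpha(\varepsilon)}$$
*such that $|\beta_i(t\eta_0)-\sigma\gamma_i(t)|\le\varepsilon\sigma$ for all $i\le k$ and $t\in[1,2]$.*

By (4), no such theorem can hold for small ε with an amplitude above $C/\sqrt k$.

The construction resembles amplitude modulation, and has three main steps:

1. sliding one block of coefficients through another, which generates sinusoidal carriers;
2. modulating the carriers and detecting the result in a third block, without disturbing the first two;
3. reading out the prescribed curves.

Throughout, $b$ is a sufficiently small positive number such that $1/(3b)$ is an integer.

### 3.1 Generate the Carriers

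We need a bounded function with many large Fourier coefficients. The next lemma is a form of the theorem of de Leeuw, Kahane and Katznelson [6], and its proof is Nazarov's [14].

**Lemma 3.3.** *Let $(a_m)_{m\ge1}$ be nonnegative and finitely supported, with $\sum a_m^2\le1$. There is a smooth real $2\pi$-periodic function χ with mean zero, $|\chi|\le\pi$, and $|\hat\chi(m)|\ge a_m/25$ for all $m\ge1$.*

*Proof.* Let $\mathbb E$ denote the mean over a period, and let $\Phi'=\arctan$. Choose the signs in $f(x)=\sum\pm a_m\cos mx$ to maximize $\mathbb E\Phi(f)$. Flipping the $m$-th sign changes $f$ by at most 2 and does not increase this mean. Taylor's formula and the Cauchy–Schwarz inequality give
$$|\mathbb E[\arctan(f)\cos mx]|\ge a_m\,\mathbb E\frac{\cos^2mx}{1+(|f|+2)^2}\ge a_m\frac{(2/\pi)^2}{10}\ge\frac{a_m}{25}.$$
Take $\chi=\arctan f-\mathbb E\arctan f$. □

Let Ψ be the mean-zero function with $\Psi'(z)=\chi(\pi z/(6b))/64$. Its period $12b$ divides 4, and we have $|\Psi'|\le1/16$ and $|\Psi|\le1/4$. Writing $\Psi(z)=\sum\psi_me^{\mathrm im\pi z/(6b)}$, we have $|\psi_m|\ge cba_m/m$.

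Reserve a mass $\nu\in[0,1]$ for the third block. Put $R_0(z)=(z-8)/8+\Psi(z)$, and define $z_*$ by $R_0(z_*)=\nu$. Then $6+8\nu\le z_*\le18$. We assign an *input* $z$ to each feature of two blocks.

- The *fixed block* is $[z_*,32]$ with measure $R_0'(z)\,dz$. The feature $z$ has input $z$.
- The *moving block* $\mathcal M$ is $[0,1]$ with Lebesgue measure. The feature $u$ has input $20+8u+s(t)$, where
$$s(t)=\frac{5bt/2}{1+b-bt/8}\in(0,5b]. \tag{6}$$

Let $R(z)$ be ν plus the mass of all inputs below $z$. On these two blocks, our candidate solution is
$$\theta_t=z-tR(z). \tag{7}$$
The inputs have density at most $5/16$, so (7) increases with $z$. Its minimum is $z_*-t\nu\ge6$.

On $\mathcal M$, we have
$$R=2u+\frac{12+s}{8}+\Psi(8u+s),\qquad \int_{\mathcal M}R=\frac52+\frac s8. \tag{8}$$
Thus (6) says exactly that $s=b\,(24-\int_{\mathcal M}\theta_t)$. Set $\rho=z$ on the fixed block and $\rho=20+8u+24b$ on $\mathcal M$. On both blocks, we obtain
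$$\theta_t+b\,\mathbf 1_{\mathcal M}\int_{\mathcal M}\theta_t-\rho+tR=0. \tag{9}$$

Define the phase $\tau(t)=\pi s(t)/(6b)$, which depends only on $t$ and $b$. It takes values in $(0,5\pi/6]$, satisfies $0.9\le\tau'\le2$, and has bounded second derivative, uniformly in $b$.

**Lemma 3.4.** *For each $m$ with $a_m>0$, there is a real-linear functional $T_m:L^2(\mathcal M)\to\mathbb C$ such that*
$$T_m(\theta_t)=te^{\mathrm im\tau(t)},\qquad \sum_m\frac{a_m^2}{m^2}|T_m(\theta)|^2\le\frac C{b^2}\|\theta\|^2\quad\text{for all }\theta.$$

*Proof.* Let $\operatorname{sl}(\theta)=4\big(\int_{1/2}^1\theta-\int_0^{1/2}\theta\big)$. This returns the slope of an affine function. It vanishes on $\Psi(8u+s)$, because each half of $[0,1]$ consists of whole periods. By (7) and (8), $\theta_t-u\operatorname{sl}(\theta_t)$ is a constant minus $t\Psi(8u+s)$. Define
$$T_m(\theta)=-\frac1{\psi_m}\int_0^1\big(\theta(u)-u\operatorname{sl}(\theta)\big)e^{-4\pi\mathrm imu/(3b)}\,du.$$
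The exponentials are orthonormal and have mean zero. This gives the identity, and Bessel's inequality gives the bound. □

### 3.2 Modulate and Detect the Carriers

Because a Gram matrix is symmetric, any block which reads the carriers also acts back on them. Moreover, the penalty couples all the features of that block through their ranks. We control both effects exactly by using rotation invariance.

Let ζ be uniform on the unit sphere of $\mathbb C^3=\mathbb R^6$, with the real inner product. For every unit vector Γ, the variable $Z=\langle\zeta,\Gamma\rangle$ has density $\frac8{3\pi}(1-z^2)^{3/2}$. Put
$$\varphi(z)=\operatorname{sign}(z)\Pr(|Z|\le|z|),\qquad Y(\zeta)=\operatorname{Re}(\zeta_1\bar\zeta_3^{\,2}).$$
The function φ is odd, strictly concave on $[0,1]$, and satisfies $0\le\varphi'<2$.

**Lemma 3.5.** *There are constants $\mu_1\in(0,2)$ and $\mu_3<0$ such that, for every unit vector Γ,*
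$$\mathbb E\big[\zeta\,(\varphi(Z)-\mu_1Z)\big]=0,\qquad \mathbb E\big[Y(\zeta)(2Z-\varphi(Z))\big]=|\mu_3|\,Y(\Gamma).$$

*Proof.* The first identity follows from rotation invariance, with $\mu_1=\mathbb E[Z\varphi(Z)]/\mathbb EZ^2$.

The polynomial $Y$ is harmonic and homogeneous of degree three. The Funk–Hecke formula [1] gives $\mathbb E[Y(\zeta)f(Z)]=Y(\Gamma)\,\mathbb E[f(Z)p_3(Z)]$ for continuous $f$, where $p_3(z)=z(8z^2-3)/5$. We have $\mathbb E[Zp_3(Z)]=0$. As $|z|$ grows, $zp_3(z)$ changes sign once, from negative to positive, while $\varphi(z)/z$ strictly decreases. Hence $\mu_3:=\mathbb E[\varphi(Z)p_3(Z)]<0$. □

**Proposition 3.6.** *Let $\omega_0,\dots,\omega_{j_*}>0$ have sum at most 1. For $i\le k$ and $j\le j_*$, let $P_{ij}$ be a real trigonometric polynomial of degree at most $2^j$ with $|P_{ij}|\le1$. There is a continuum model in the variable θ alone, with $\|A\|\le Cb$ and $\|\rho\|\le C$, and a linear map $U$ into $\mathbb R^k$ with $\|U\|\le1$, such that*
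$$(U\theta_t)_i=\frac{c_0b^2}{\sqrt k}\;t\sum_j\omega_j2^{-j}P_{ij}(\tau(t)),\qquad c_0=\frac{|\mu_3|}{2^{3/2}}. \tag{10}$$
*The function $\ell(t)=\mathcal L(\theta_t)-\mathcal L(\theta_1)$ does not depend on the $P_{ij}$, and its first two derivatives are bounded by $C$.*

*Proof.* Let $B_j$ be the set of integers in $[2^j,5\cdot2^j)$. Apply Section 3.1 with
$$a_m^2=\sum_{j:\,m\in B_j}\frac{\omega_j}{4\cdot2^j},\qquad S=\sum_j\omega_j4^{-j},\qquad \nu=(b^4S)^{1/3}.$$

*Modulation.* By the Fejér–Riesz theorem [20], a nonnegative trigonometric polynomial of degree $N$ is the squared modulus of one with frequencies in $[0,N]$. After a frequency shift, we obtain $Q_{ij}$ with frequencies in $[-2^j,2^j]$ and $P_{ij}^2+|Q_{ij}|^2=1$. For $2^j\le n<2^{j+1}$, define the linear map
$$\Gamma_{ijn}=\frac1{\sqrt2}\Big(\sum_r\hat P_{ij}(r)T_{2n+r},\ \sum_r\hat Q_{ij}(r)T_{2n+r},\ T_n\Big).$$
All the indices of $T$ lie in $B_j$. By Lemma 3.4,
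$$\frac{\Gamma_{ijn}(\theta_t)}t=\frac1{\sqrt2}\big(P_{ij}(\tau)e^{2\mathrm in\tau},\ Q_{ij}(\tau)e^{2\mathrm in\tau},\ e^{\mathrm in\tau}\big), \tag{11}$$
which is a unit vector. For arbitrary θ, Parseval's identity and $P_{ij}^2+|Q_{ij}|^2=1$ give
$$\sum_n\|\Gamma_{ijn}(\theta)\|^2\le\sum_{m\in B_j}|T_m(\theta)|^2. \tag{12}$$

*Detection.* The third block $\mathcal D$ has one sphere for each triple $(i,j,n)$, with uniform measure of mass $\nu\omega_j8^{-j}/(kS)$. Its total mass is ν. Define $L:L^2(\mathcal M)\to L^2(\mathcal D)$ by
$$(L\theta)(i,j,n,\zeta)=2\nu\langle\zeta,\Gamma_{ijn}(\theta)\rangle.$$
By (12) and Lemma 3.4,
$$\|L\theta\|^2\le\frac{4\nu^3}S\sum_j\omega_j8^{-j}\sum_{m\in B_j}|T_m(\theta)|^2\le Cb^2\|\theta\|^2.$$
Set $\rho=0$ on $\mathcal D$, and define $A$ by
$$\langle\theta,A\theta\rangle=b\Big(\int_{\mathcal M}\theta\Big)^2-2\langle\theta_{\mathcal D},L\theta_{\mathcal M}\rangle+\Big(1-\frac{\mu_1}2\Big)\|L\theta_{\mathcal M}\|^2.$$
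Then $A$ has finite rank and $\|A\|\le Cb$. The total mass $M$ is at most 5, so $\|\rho\|\le C$.

On each sphere, let $Z$ be the inner product of ζ with the unit vector (11). Extend (7) to $\mathcal D$ by
$$\theta_t=t\nu\,(2Z-\varphi(Z)),\qquad R=\nu|\varphi(Z)|.$$
The variable $|\varphi(Z)|$ is uniform on $[0,1]$ on every sphere. Hence $R$ is a rank function on the union of the three blocks. On $\mathcal D$, $|\theta_t|$ increases with $R$ and is at most 2, which is below all the values (7). By Lemma 2.3, the function equal to $\nu\varphi(Z)$ on $\mathcal D$ and to $R$ elsewhere is a subgradient of $J$ at $\theta_t$.

*Optimality.* Since $L\theta_{t,\mathcal M}=2t\nu Z$, the condition on $\mathcal D$ holds:
$$\theta_{t,\mathcal D}-L\theta_{t,\mathcal M}+t\nu\varphi(Z)=0.$$
On the other two blocks the condition is (9), with one additional term on $\mathcal M$:
$$-L^*\Big(\theta_{t,\mathcal D}-\Big(1-\frac{\mu_1}2\Big)L\theta_{t,\mathcal M}\Big)=t\nu\,L^*\big(\varphi(Z)-\mu_1Z\big).$$
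Every function in the range of $L$ is linear in ζ on each sphere, so this term vanishes by Lemma 3.5. Thus $\theta_t$ is the minimizer.

*The map $U$.* Let $(U\theta)_i$ be the inner product of θ with the function equal to $2^j\sqrt{kS/\nu}\,Y(\zeta)$ on the spheres $(i,j,n)$, and to zero elsewhere. These $k$ functions have disjoint supports and squared norms at most $\sum_j\omega_j$. Hence $\|U\|\le1$. At the vector (11), $Y$ equals $2^{-3/2}P_{ij}(\tau)$. Lemma 3.5 gives
$$(U\theta_t)_i=\sum_j2^j\cdot\frac{\nu\omega_j8^{-j}}{kS}\cdot2^j\sqrt{\frac{kS}\nu}\cdot t\nu c_0P_{ij}(\tau),$$
which is (10).

*The loss.* We have $J(\theta_t)=\int R|\theta_t|$. The block $\mathcal D$ contributes an absolute constant times $t\nu^3$. The other blocks contribute $\int Rz-t(M^3-\nu^3)/3$. Here $\int Rz=\nu\int z+\frac12\iint\max\{z,z'\}$, whose derivative in $s$ is $\int_{\mathcal M}R$. By (8),
$$J(\theta_t)=C_1+C_2t+\tfrac52s(t)+\tfrac1{16}s(t)^2,$$
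where $C_1$ and $C_2$ are bounded and do not depend on the $P_{ij}$. The optimal value of (5) has derivative $J(\theta_t)$. Therefore $\ell'(t)=-t\frac d{dt}J(\theta_t)$, and the last claim follows. □

### 3.3 Read Out the Curves

For given α and $j_*$, we now fix
$$W=\sum_{j=0}^{j_*}2^{-\alpha j},\qquad \omega_j=\tfrac13\big(2^{-j}+2^{-\alpha j}/W\big). \tag{13}$$
If $j_*=\lceil\log_2(C/\varepsilon)\rceil$, then $W=O(W_\alpha(\varepsilon))$.

**Lemma 3.7.** *There is an absolute constant $c_1>0$ with the following property. If $h=h_0+h_1/W$ with $h_0\in\mathcal K_1$ and $h_1\in\mathcal K_\alpha$, then there are real trigonometric polynomials $P_j$ of degree at most $2^j$, with $|P_j|\le1$, such that*
$$\Big|t\sum_j\omega_j2^{-j}P_j(\tau(t))-c_1h(t)\Big|\le\frac{C2^{-j_*}}W\qquad(1\le t\le2).$$

*Proof.* Regard $h_0(t)/t$ and $h_1(t)/t$ as functions of τ. Extend them affinely beyond the arc $[\tau(1),\tau(2)]$, using constants in the merely Lipschitz case, and multiply by a smooth cutoff. This gives $2\pi$-periodic functions with the same regularity, up to absolute constants.

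Jackson's theorem [7] approximates a periodic function with an α-Hölder derivative (a Lipschitz function if $\alpha=0$) within $O(N^{-1-\alpha})$ in degree $N$. Hence there are $f_j$ of degree at most $2^j$ within $C\omega_j2^{-j}$ of the extension of $h/t$. Put $f_{-1}=0$ and $P_j=c_12^j(f_j-f_{j-1})/\omega_j$. Since $\omega_0\ge1/3$ and $\omega_{j-1}\le2\omega_j$, a small $c_1$ gives $|P_j|\le1$. The sum telescopes, and the error is at most $C\omega_{j_*}2^{-j_*}$. Finally, $\omega_{j_*}\le1/W$ because $W\le j_*+1\le2^{j_*}$. □

*Proof of Theorem 3.2.* Apply Lemma 3.7 to each $\gamma_i/W$, and then apply Proposition 3.6. Add variables $x\in\mathbb R^k$ and the term $\frac12\|x-bU\theta\|^2$ to the loss. This is a continuum model with $\|A\|\le Cb$, and its minimizer is $(bU\theta_t,\theta_t)$. With $\sigma=c_0c_1b^3/(\sqrt kW)$, we obtain
$$|x_i(t)-\sigma\gamma_i(t)|\le C2^{-j_*}\sigma.$$
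Choose $j_*=\lceil\log_2(C/\varepsilon)\rceil$ so that this is at most $\varepsilon\sigma/2$. Choose $b\ge c\delta$ with $\|A\|\le\delta/2$. Now apply Lemma 2.4 with $m$ large, and divide $y$ and $\eta_0$ by an absolute constant. □

## 4 ANALYSIS OF CROSS VALIDATION CURVES

We next turn to the curve which is minimized in model selection. Given folds $(X_r,y_r)$ for $r=1,\dots,K$, let $\beta^{(-r)}(\eta)$ minimize
$$\frac1{K-1}\sum_{j\ne r}\tfrac12\|y_j-X_j\beta\|^2+\eta\,\Omega(\beta),$$
and define
$$\mathrm{CV}(\eta)=\frac1K\sum_r\tfrac12\|y_r-X_r\beta^{(-r)}(\eta)\|^2.$$
If each fold is δ-orthogonal with $\delta\le1/2$, then so is each averaged training problem. By (4), $\mathrm{CV}(t\eta_0)$ is then $C$-Lipschitz on $[1,2]$. The following theorem is a near converse.

**Theorem 4.1.** *Let $K\ge2$, $d_1\ge0$, $d_2>0$, $0<\delta,\varepsilon\le1/2$, $0\le\alpha\le1$, and $\gamma\in\mathcal K_\alpha$. There are $K$ folds of equal size, each δ-orthogonal, and numbers $\eta_0>0$, $V_0$ and $\sigma\ge c_K\delta^6/W_\alpha(\varepsilon)$, such that*
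$$|\mathrm{CV}(t\eta_0)-V_0-\sigma\gamma(t)|\le\varepsilon\sigma\qquad(1\le t\le2).$$

*Proof.* Use Proposition 3.6 with $k=1$ and the weights (13). This determines ℓ before the polynomials are chosen. For a number $\Lambda\ge1$, prescribe the $K$ training losses
$$\mathcal L_1=\mathcal L(\theta)+\tfrac12(x-bU\theta)^2,\qquad \mathcal L_r=\mathcal L(\theta)+\tfrac12(x-\Lambda)^2\quad(r\ge2).$$
Give fold $r$ the loss $\mathcal V_r=\sum_j\mathcal L_j-(K-1)\mathcal L_r$. The average of the $\mathcal V_j$ over $j\ne r$ is then $\mathcal L_r$. Up to a constant, each $\mathcal V_r$ has the form (5), with $\|A\|\le C_Kb$ and $\|\rho\|\le C_K\Lambda$. Choose $b\ge c_K\delta$ so that $\|A\|\le\delta/2$.

Every training problem has the solution $\theta_t$, with $x=bU\theta_t$ for $r=1$ and $x=\Lambda$ otherwise. Substituting into the $\mathcal V_r$, we find that the cross validation curve is a constant plus
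$$\ell(t)+K'(\Lambda-bU\theta_t)^2,\qquad K'=\frac{K-1}K. \tag{14}$$
This equals a constant plus $\gamma/W$ if $bU\theta_t$ equals
$$x_*=\Lambda-\sqrt{\Lambda^2+(\gamma/W-\ell)/K'}.$$
We can write $x_*=x_0+x_1/W$, where
$$x_0=\Lambda-\sqrt{\Lambda^2-\ell/K'},\qquad x_1=\frac{-\gamma/K'}{\sqrt{\Lambda^2-\ell/K'}+\sqrt{\Lambda^2+(\gamma/W-\ell)/K'}}.$$
For Λ above an absolute constant, the bounds on ℓ give $c\Lambda x_0\in\mathcal K_1$ and $c\Lambda x_1\in\mathcal K_\alpha$. Take $\Lambda=C/b^3$ with $C$ large. Lemma 3.7 then applies to $h=x_*/(c_0c_1b^3)$, and yields $|bU\theta_t-x_*|\le Cb^32^{-j_*}/W$. Thus (14) is within $C2^{-j_*}/W\le\varepsilon/(2W)$ of a constant plus $\gamma/W$, for a suitable $j_*=\lceil\log_2(C/\varepsilon)\rceil$.

Discretize all the folds by Lemma 2.4 with the same large $m$. The discrete Gram matrix and linear term are affine in $(A,\rho)$. Hence the discrete training problems are the discretizations of the $\mathcal L_r$, and the cross validation curve converges uniformly to (14) up to an additive constant. Finally, divide all responses and $\eta_0$ by $C_K\Lambda$. This gives $\sigma=1/(C_K^2\Lambda^2W)$. □

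For example, take γ to be a sawtooth, with δ and $K$ fixed. The cross validation curve can then have $n$ local minima separated by barriers of height of order $1/(n\log n)$. The Lipschitz bound rules out $n$ barriers which are all higher than $C/n$.

## 5 ε-APPROXIMATION ANALYSIS OF OSCAR PATHS

In this section, we determine the size of the smallest accurate path. We first give an algorithm and its certificate, and then prove matching upper and lower bounds.

For $I=[\eta_1,\eta_2]$, define
$$D(I)=\Big\langle\frac{\beta(\eta_1)}{\eta_1}-\frac{\beta(\eta_2)}{\eta_2},\ g(\eta_1)-g(\eta_2)\Big\rangle.$$
Algorithm 1 bisects until this quantity is small, in the manner of sandwich algorithms for convex functions [17]. It does not need to know the condition number.

> **Algorithm 1: Bisection Path**
>
> **Input:** The accuracy ε and the interval $[\eta_0,2\eta_0]$.
> **Output:** A continuous piecewise linear path.
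>
> 1. Solve (1) exactly at $\eta_0$ and $2\eta_0$.
> 2. While some interval $I=[\eta_1,\eta_2]$ between adjacent solved values has $\eta_2^2D(I)/4>\varepsilon$, solve (1) exactly at its midpoint.
> 3. Interpolate linearly between adjacent solutions.

**Lemma 5.1.** *The linear interpolant $\bar\beta$ on $I$ satisfies $G(\bar\beta(\eta),\eta)\le\eta_2^2D(I)/4$ for all $\eta\in I$. Moreover,*
$$D(I)=\frac12\iint_{I\times I}\|X(q(\eta)-q(\eta'))\|^2\,\frac{d\eta}{\eta^2}\frac{d\eta'}{\eta'^2}. \tag{15}$$

*Proof.* Write $w_i=\beta(\eta_i)/\eta_i$ and $g_i=g(\eta_i)$. For some $\lambda\in[0,1]$, we have both
$$\bar w:=\bar\beta/\eta=(1-\lambda)w_1+\lambda w_2,\qquad \bar g:=X^T(y-X\bar\beta)/\eta=(1-\lambda)g_1+\lambda g_2.$$
Thus $\bar g$ lies in the dual unit ball. By (3), convexity, and $\Omega(w_i)=\langle g_i,w_i\rangle$,
$$G=\eta^2\big(\Omega(\bar w)-\langle\bar g,\bar w\rangle\big)\le\eta^2\lambda(1-\lambda)D(I).$$
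The derivatives of $\beta/\eta$ and $g$ with respect to $1/\eta$ are $q$ and $X^T(y-Xq)$. Hence $D(I)$ is the double integral of $\langle Xq(\eta),y-Xq(\eta')\rangle$ with the measure in (15). Substituting $\langle Xq,y\rangle=\|Xq\|^2$ and symmetrizing gives (15). □

For an orthogonal design, the path is the gradient flow of Ω, an equivalence studied for other one-homogeneous penalties in [4]. The next proof treats a general design as a perturbation of that flow.

**Theorem 5.2.** *Let $d_1,d_2\ge0$ be such that Ω is a norm, and let $\|y\|\le1$ and $0<\varepsilon\le1$. Suppose that $H$ has condition number at most κ, and put $\delta=\frac{\kappa-1}{\kappa+1}$. Algorithm 1 returns a path with duality gap at most ε throughout $[\eta_0,2\eta_0]$. Its numbers of pieces and of solves are at most*
$$C\big(\varepsilon^{-1/3}+\delta\,\varepsilon^{-1/2}\big).$$

*Proof.* The accuracy follows from Lemma 5.1. The test is invariant under rescaling of $X$ and Ω. We may therefore assume that $\eta_0=1$ and $\|H-I\|\le\delta$. We claim that the partition of $[1,2]$ into dyadic intervals of length $h$ satisfies
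$$\sum_ID(I)\le C(h^2+\delta^2h). \tag{16}$$
Since $\|Xq\|\le1$, (15) gives $D(I)\le2h^2$. This proves (16) for $\delta\ge1/2$.

Now let $\delta\le1/2$. By Lemma 2.2, we have $\|\xi\|\le\sqrt2$, $\|v-\xi\|\le\sqrt2\delta$ and $\|v\|\le3$. Put $\eta^+=\min\{\eta+h,2\}$. The derivative of $\Omega(\beta(\eta'))$ is $-\langle v(\eta'),\xi(\eta')\rangle$. The subgradient inequality for $v(\eta)$ therefore reads
$$\int_\eta^{\eta^+}\langle\Delta,\xi(\eta')\rangle\,d\eta'\ge0,\qquad \Delta=v(\eta)-v(\eta').$$
Splitting ξ into $v$ and $\xi-v$, we also have
$$2\langle\Delta,\xi(\eta')\rangle\le\|v(\eta)\|^2-\|v(\eta')\|^2-\tfrac12\|\Delta\|^2+4\delta^2.$$
Integrate over $\eta'\in[\eta,\eta^+]$ and then over $\eta\in[1,2]$. The terms $\|v\|^2$ cancel except within distance $h$ of the endpoints. We obtain
$$\frac12\int_1^2\!\!\int_\eta^{\eta^+}\|\Delta\|^2\,d\eta'\,d\eta\le9h^2+4\delta^2h.$$
For $|\eta-\eta'|\le h$, we have $\|X(q(\eta)-q(\eta'))\|\le C(h+\delta+\|\Delta\|)$. Together with (15), this proves (16).

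An interval is bisected only if $D(I)>\varepsilon$. By (16), the number of bisected intervals of length $h$ is at most
$$\min\{1/h,\ Ch^2/\varepsilon\}+\min\{1/h,\ C\delta^2h/\varepsilon\}.$$
Summed over dyadic $h$, the first term gives $O(\varepsilon^{-1/3})$ and the second gives $O(\delta\varepsilon^{-1/2})$. □

**Remark 5.3.** The bound extends to sparse problems with $d>l$. Suppose that the solution is unique and has at most $r$ nonzero entries throughout the interval. Suppose also that, for some $\delta\le1/2$, we have $|\|Xu\|^2-\|u\|^2|\le\delta\|u\|^2$ for all $2r$-sparse $u$. The graph of the path is closed, bounded, and a finite union of polyhedra, so the path is still continuous and piecewise linear. The proof applies the norm bounds on $X$ only to $2r$-sparse vectors. Hence Theorem 5.2 holds with this δ.

**Theorem 5.4.** *Let $d_1\ge0$, $d_2>0$, $0\le\delta<1$ and $0<\varepsilon\le c$. There are a δ-orthogonal training set and $\eta_0>0$ with the following property. Any linear subspace which contains an ε-minimizer of $F(\cdot,\eta)$ for every $\eta\in[\eta_0,2\eta_0]$ has dimension at least*
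$$c\big(\varepsilon^{-1/3}+\delta\,\varepsilon^{-1/2}\big).$$

*Proof.* We may assume $\delta\le1/2$, and it suffices to treat the larger of the two terms. We use the following fact. If $n$ orthogonal vectors of norm at least $r$ all lie within $r/2$ of a subspace, then its dimension is at least $3n/4$. Indeed, after normalization each has squared projection at least $3/4$, and these sum to at most the dimension.

In each case we give a continuum model with $\|\rho\|\le C$ and discretize it finely by Lemma 2.4. By (2), a subspace as in the theorem yields one of the same dimension within $C\sqrt\varepsilon$ of every $\theta_t$.

*The term $\delta\varepsilon^{-1/2}$.* Use Section 3.1 with $\nu=0$, with $c\delta\le b\le\delta/2$, and with $a_m=N^{-1/2}$ for $N\le m<2N$. By (9) and Lemma 2.3, $\theta_t$ is the minimizer for $\langle\theta,A\theta\rangle=b(\int_{\mathcal M}\theta)^2$. By Lemma 3.4, the map $T=(T_m)_m$ has norm at most $CN^{3/2}/b$.

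At least $N/8-1$ values of $t$ satisfy $\tau(t)\in(2\pi/N)\mathbb Z$. The corresponding vectors $T\theta_t=t(e^{\mathrm im\tau})_m$ are orthogonal and have norm at least $\sqrt N$. They lie within $C\sqrt\varepsilon N^{3/2}/b$ of the image of the subspace. The fact applies with $N=\lfloor cb/\sqrt\varepsilon\rfloor$.

*The term $\varepsilon^{-1/3}$.* On $[0,1]$, take $A=0$ and $\rho(u)=u(1+u)$. Lemma 2.3, with $R=u$ and $e=u\min\{1,(1+u)/t\}$, shows that $\theta_t(u)=u(1+u-t)_+$. Let $f(x)=6x^2-6x+1$, which is orthogonal to affine functions on $[0,1]$. For $N/2\le j<N$, define
$$(T\theta)_j=\int_{j/N}^{(j+1)/N}\frac{\theta(u)}u\,f(Nu-j)\,du.$$
Then $\|T\|\le2N^{-1/2}$. At $t=1+(j+\frac12)/N$, the vector $T\theta_t$ is the $j$-th unit vector times $1/(32N^2)$. The fact applies with $N=\lfloor c\varepsilon^{-1/3}\rfloor$. □

**Corollary 5.5.** *Let $d_2>0$ and $0<\varepsilon\le c$. Consider all dimensions, all $\eta_0$, and all data with $\|y\|\le1$ for which $H$ has condition number at most κ. The worst-case number of linear pieces needed for duality gap ε on $[\eta_0,2\eta_0]$ is*
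$$\Theta\Big(\varepsilon^{-1/3}+\frac{\kappa-1}{\kappa+1}\,\varepsilon^{-1/2}\Big).$$
*The same order holds for polynomial pieces of any fixed degree, and for the dimension of a reduced basis.*

*Proof.* A path with $n$ pieces of degree $r$ spans at most $(r+1)n$ dimensions. A δ-orthogonal design has condition number at most $(1+\delta)/(1-\delta)$. Now apply Theorems 5.2 and 5.4, together with (2). □

The lower bound allows discontinuous paths. It thus applies to any ε-accurate path assembled from runs of OscarGKPath and batch restarts.

## 6 CONCLUSION

In this paper, we showed that arbitrarily weak correlations allow the pairwise ℓ∞ norm to produce any Lipschitz coefficient curve or cross validation curve on a doubling interval, with a logarithmic loss in amplitude. We also determined the optimal size of an ε-accurate OSCAR path on such an interval for every condition number. For orthogonal designs, linear pieces reduce the rate from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$. For every fixed $\kappa>1$, the worst-case rate returns to $\varepsilon^{-1/2}$.

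The data and folds in our examples are constructed, and the number of features grows with the accuracy, so the results do not describe typical data. We have not optimized the powers of δ in Theorems 3.2 and 4.1. We also leave open whether the logarithm is necessary for functions which are merely Lipschitz.
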